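# How Large Must the Active Subspaces Be? Sharp Rank–Accuracy Bounds for the Tensor Trace Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor robust principal component analysis (TRPCA) is commonly regularized by the sum of the trace norms of the unfoldings. Parallel Active Subspace Decomposition (PASD) accelerates it by capping the rank of every unfolding at $R$. We determine the worst-case cost of this cap. For a smooth convex loss, a common weight $\lambda$, and a solution whose trace norms sum to at most $\tau$, the largest objective gap over all tensor sizes is $(2\beta_N+o(1))\lambda\tau/\ln^2R$ in every order $N\ge3$. Here $\beta_N$ is the maximal varentropy of a distribution on $N$ points. Accuracy $\varepsilon$ therefore requires rank $\exp(\Theta(\varepsilon^{-1/2}))$ in the worst case, against $\Theta(1/\varepsilon)$ for matrices. If the singular values of the solution are at most $i^{-\alpha}$, the worst-case gap has order $R^{1-\alpha}$, $1/\ln R$ or $1$, according as $\alpha>1$, $\alpha=1$ or $1/2<\alpha<1$. The sharp constant carries over to the $\ell_1$ loss when the entries are independent with bounded densities and the weight is large enough. We also construct weak, approximately low-rank signals, observed with noise and sparse outliers, that convex TRPCA recovers with a suitable weight and that every global minimizer of the corresponding PASD model misses.

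## 1 Introduction

Videos, medical scans and other multiway arrays are seldom exactly of low rank, but the singular values of their unfoldings often decay. A standard way to use this structure is to penalize the tensor trace norm, which adds up the trace norms of all the unfoldings [3]. Combined with an $\ell_1$ loss, it gives the convex model for Tensor Robust Principal Component Analysis (TRPCA) [4].

Solving this model is expensive, and a natural remedy is to keep the iterates of low rank. For matrices the remedy is well understood. If the loss is smooth and the solution has bounded trace norm, rank $R$ is enough to come within $O(1/R)$ of the optimal value, whatever the size of the matrix [5, 6].

Jiang and Ng [1] carried the active subspace method of Liu and Yan [2] over to tensors. Their Parallel Active Subspace Decomposition (PASD) confines each unfolding to a subspace of dimension $R$. Their last theorem bounds the resulting loss in terms of the discarded singular values of the convex solution, by an expression of the same form as for matrices.

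In this paper we ask how far such a bound can be improved. We find that tensors behave very differently from matrices. Our results are for a fixed order $N\ge3$ and equal weights on the modes.

- For smooth convex losses and solutions of bounded trace norm, the worst-case gap is $\Theta(1/\ln^2R)$. We identify the leading constant.
- The lower bound holds for every sum of $N$ tensors whose $n$th term has rank at most $R$ in mode $n$. It therefore covers the output of PASD after any number of iterations. For tensors of side $I$, a gap of order $1/\ln^2I$ remains as long as $R=o(I)$.
- For smooth convex losses and singular values bounded by $i^{-\alpha}$, we find the order of the worst-case gap for all $\alpha>1/2$. When $\alpha<1$, it does not tend to zero.
- We transfer the sharp bound to the $\ell_1$ model with independent noise and large weights. In that regime we also give an example in which the convex model has relative error close to $0$, while the PASD model has relative error at least nearly $1$.

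Section 2 fixes the notation and reviews earlier work. Section 3 describes the two constructions behind the results, and Section 4 states the theorems. Section 5 discusses their consequences and scope, and Section 6 concludes. The proofs are in the appendices.

## 2 Notations and Preliminaries

Tensors are real and are written in calligraphic letters. Constants in $O(\cdot)$ and $\asymp$ depend only on the parameters declared to be fixed.

### 2.1 Tensor Basics

A tensor of order $N$ and side $I$ is an element of $\mathbb R^{I\times\cdots\times I}$. Its mode-$n$ unfolding $\mathcal X_{(n)}$ is the matrix whose rows are indexed by the $n$th index and whose columns are indexed by the others. We write $\sigma_i^{(n)}(\mathcal X)$ for the $i$th largest singular value of $\mathcal X_{(n)}$, and
$$\|\mathcal X\|_\Sigma=\sum_{n=1}^N\|\mathcal X_{(n)}\|_* .$$
We use three standard facts.

- **(F1)** Multiplying each mode by a matrix of spectral norm at most $1$ does not increase any $\sigma_i^{(n)}$.
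- **(F2)** If two submatrices have disjoint rows and disjoint columns, their trace norms add up to at most that of the whole matrix.
- **(F3)** At a matrix with skinny SVD $U\Sigma V^T$, the subgradients of the trace norm are the matrices $UV^T+W$ with $U^TW=0$, $WV=0$ and $\|W\|\le1$ [13]. We call $UV^T$ the polar factor. A subgradient of $\|\cdot\|_\Sigma$ is a sum of $N$ such matrices, one folded along each mode.

The varentropy of a probability vector $p$ is the variance of $\ln p_n$ when $n$ is drawn from $p$. Reeb and Wolf [14, Theorem 8] proved that its maximum on $N$ points is attained at a vector proportional to $(\theta,1,\dots,1)$ with $\theta>1$. The maximum is thus
$$\beta_N=\max_{\theta>1}\frac{(N-1)\,\theta\ln^2\theta}{(\theta+N-1)^2}.\tag{2.1}$$
For example, $\beta_3\approx0.76$.

### 2.2 Tensor Decompositions and Ranks

Let $\mathbb T_R$ be the set of tensors of Tucker rank at most $(R,\dots,R)$, that is, those whose unfoldings all have rank at most $R$. It is contained in the much larger set
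$$\mathbb S_R=\{\mathcal Z_1+\dots+\mathcal Z_N:\ \operatorname{rank}\mathcal Z_{n,(n)}\le R\text{ for all }n\}.$$
Both sets are preserved when the modes are multiplied by arbitrary matrices.

The higher-order SVD [12] expresses a tensor in the left singular vectors of its unfoldings, keeping only those with nonzero singular values. The resulting core $(x_{\mathbf i})$, where $\mathbf i=(i_1,\dots,i_N)$, satisfies
$$\sum_{\mathbf i:\,i_n=i}x_{\mathbf i}^2=(\sigma_i^{(n)})^2.\tag{2.2}$$

### 2.3 Related work

With equal weights, the convex TRPCA problem for data $\mathcal T$ is
$$f^o=\min_{\mathcal X}f(\mathcal X),\qquad f(\mathcal X)=\lambda\|\mathcal X\|_\Sigma+\|\mathcal T-\mathcal X\|_1.\tag{2.3}$$
The PASD model [1] minimizes $f$ over $\mathbb T_R$, and we denote its optimal value by $f^g$. The PASD algorithm returns a weighted average of $N$ tensors, the $n$th of which has rank at most $R$ in mode $n$. Its output always lies in $\mathbb S_R$.

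Suppose that a solution $\mathcal X^o$ of (2.3) has Tucker rank $(r_1,\dots,r_N)$. In [1, Theorem 4.5], the term that accounts for the rank cap is
$$\lambda\,(I^{N/2}-1)\sum_n\sigma^{(n)}_{R+1}(\mathcal X^o)\max(r_n-R,0).\tag{2.4}$$
For arbitrary data the factor $I^{N/2}$ cannot be removed, even for matrices (see Section 5). Dimension-free bounds become possible when the loss is smooth, or when noise makes it smooth on average. We therefore begin with
$$F^o=\min_{\mathcal X}F(\mathcal X),\qquad F(\mathcal X)=\lambda\|\mathcal X\|_\Sigma+\ell(\mathcal X),\tag{2.5}$$
where $\ell$ is convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz in the Frobenius norm. This includes the squared and Huber losses. We return to (2.3) in Section 4.3.

The closest earlier results are the $O(1/R)$ guarantees for matrices of Jaggi and Sulovský [5] and of Shalev-Shwartz, Gonen and Shamir [6]. For tensors, Frank–Wolfe methods have been developed for latent trace norms [7, 9], which are different regularizers. Garber and Kaplan [10] justify low-rank iterations for the t-SVD nuclear norm under strict complementarity. Mu, Huang, Wright and Goldfarb [8] prove lower bounds for $\|\cdot\|_\Sigma$ that concern the number of measurements needed for recovery. Recent implementations [11] exploit low-rank iterates and lose their gain in order when the iterates have nearly full rank. We know of no earlier sharp dimension-free relation between rank and accuracy for (2.5) with $N\ge3$.

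## 3 Our Method

Let $\mathcal X^o$ minimize $F$. Then $\mathcal G=-\nabla\ell(\mathcal X^o)/\lambda$ is a subgradient of $\|\cdot\|_\Sigma$ at $\mathcal X^o$. The function
$$B(\mathcal X)=\|\mathcal X\|_\Sigma-\langle\mathcal G,\mathcal X\rangle$$
is nonnegative and positively homogeneous, and it vanishes at $\mathcal X^o$. Smoothness gives
$$F(\mathcal X)-F^o\le\lambda B(\mathcal X)+\frac L2\|\mathcal X-\mathcal X^o\|_F^2.\tag{3.1}$$
Conversely, every tensor $\mathcal X^o$ and every subgradient $\mathcal G$ at it arise in this way, with equality in (3.1), from the denoising loss
$$\ell(\mathcal X)=\frac L2\|\mathcal X-\mathcal T\|_F^2,\qquad\mathcal T=\mathcal X^o+\frac\lambda L\,\mathcal G.\tag{3.2}$$

For a matrix, $B$ vanishes at every truncated SVD of $\mathcal X^o$. For a tensor, deleting a weak direction in one mode can alter the strong directions of another mode, and $B$ measures the resulting cost. We bound this cost from above in Section 3.1 and from below in Section 3.2.

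### 3.1 Logarithmic Tapering

We shrink the entries of the core gradually, over many scales of singular values. This adapts the logarithmic cutoff familiar from potential theory and electrical networks [15]. In the next lemma, sums over $\sigma$ run over the singular values of all $N$ unfoldings of $\mathcal X^o$, with multiplicity.

**Lemma 3.1.** *There is a function $K:[1,\infty)\to(0,2N]$, depending only on $N$, with $\limsup_{\Lambda\to\infty}K(\Lambda)\le2\beta_N$ and the following property. Let $\mathcal G$ be a subgradient of $\|\cdot\|_\Sigma$ at $\mathcal X^o$. Let $u>0$ satisfy $\sigma^{(n)}_{R+1}(\mathcal X^o)\le u$ for all $n$, and let $v=ue^\Lambda$ with $\Lambda\ge1$. Then there is $\mathcal X\in\mathbb T_R$ such that*
$$\|\mathcal X\|_\Sigma\le\|\mathcal X^o\|_\Sigma,\qquad\|\mathcal X-\mathcal X^o\|_F^2\le\sum_{\sigma<v}\sigma^2,$$
$$B(\mathcal X)\le\frac{K(\Lambda)}{\Lambda^2}\min\Big\{\|\mathcal X^o\|_\Sigma,\ \ N\sum_{\sigma<v}\frac{\sigma^2}{\max(\sigma,u)}\Big\}.$$

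The proof is in Appendix A.

### 3.2 Chain Tensors

The hard instances are chains of blocks of geometrically increasing size. Consecutive blocks share rows in the unfoldings, so it is costly to shrink one without shrinking the next. The last block has little correlation with any tensor of low rank.

Fix $N\ge3$, $\theta>1$ and a power of two $h\ge4\theta$. Put
$$d_j=\big(h\lceil\theta^{j/2}\rceil\big)^2,\qquad j\ge0.$$
Each $d_j$ is a square and a multiple of $h$, and $d_{j+1}\le4\theta d_j\le hd_j$. Given $J\ge2$ and $I\ge d_0+\dots+d_J$, choose disjoint sets of indices of sizes $d_0,\dots,d_J$. We call them *levels* $0,\dots,J$.

Call a tensor $\mathcal Z$, not necessarily cubic, *flat* if $\|\mathcal Z\|_F=1$ and every $\mathcal Z_{(n)}\mathcal Z_{(n)}^T$ is a multiple of the identity. We use two kinds of flat blocks, each extended by zeros.

- For $0\le j<J$ and $1\le n\le N$, the *link* $\mathcal Z_{j,n}$ is a flat tensor placed at level $j+1$ in mode $n$ and at level $j$ in all other modes. Appendix B constructs it.
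- The *end block* $\mathcal C$ is placed at level $J$ in every mode. With $d_J=q^2$ and the indices of that level written as pairs, it is the normalized iterated matrix multiplication tensor
$$\mathcal C=q^{-N/2}\sum_{k_1,\dots,k_N=1}^q e_{(k_1,k_2)}\otimes e_{(k_2,k_3)}\otimes\cdots\otimes e_{(k_N,k_1)}.$$

A flat matrix must be square, so links between levels of different sizes have no counterpart for $N=2$.

Set $\mathcal W_j=\sum_n\mathcal Z_{j,n}$ for $j<J$, and $\mathcal W_J=\sqrt{N-1}\,\mathcal C$. Given $c_0,\dots,c_J>0$, the *chain tensor* is
$$\mathcal X^o=\sum_{j=0}^Jc_j\mathcal W_j.$$
We take $\mathcal G$ to be the sum of the folded polar factors of its unfoldings. With $c_{-1}=0$, define
$$b_j=\sqrt{c_{j-1}^2+(N-1)c_j^2},\qquad w_j=N\sqrt{d_j}\,b_j,\qquad\pi_j=\frac{c_{j-1}^2}{b_j^2}.$$
For an arbitrary tensor $\mathcal X$, put
$$\Phi_j=\frac{\langle\mathcal X,\mathcal W_j\rangle}{c_j\|\mathcal W_j\|_F^2},\qquad\Phi_{-1}=0.$$
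Thus $\Phi_j$ is the fraction of the $j$th part of the chain that $\mathcal X$ retains.

**Lemma 3.2.** *In every mode, the nonzero singular values of $\mathcal X^o$ are the numbers $b_j/\sqrt{d_j}$, with multiplicities $d_j$. Hence $\|\mathcal X^o\|_\Sigma=\sum_jw_j$. Moreover, every tensor $\mathcal X$ satisfies*
$$\|\mathcal X\|_\Sigma\ge\sum_{j=0}^Jw_j\sqrt{\pi_j\Phi_{j-1}^2+(1-\pi_j)\Phi_j^2},\tag{3.3}$$
$$\langle\mathcal G,\mathcal X\rangle=\sum_{j=0}^Jw_j\big(\pi_j\Phi_{j-1}+(1-\pi_j)\Phi_j\big).\tag{3.4}$$

The right side of (3.3) is an overlapping group norm [18] on a path. Its excess over (3.4) behaves like the energy of an electrical network, with conductances and total resistance
$$\kappa_j=w_j\pi_j(1-\pi_j)\quad(1\le j\le J),\qquad H=\sum_{j=1}^J\frac1{\kappa_j}.$$
The rank constraint forces $\Phi_J$ to be small. To state the consequence, define
$$\zeta=\frac{N(1+w_{J-1}/w_J)}{\sqrt{1-\pi_J}}\Big(\frac R{d_J}\Big)^{1/12},\qquad\delta=\max_{1\le j\le J}\frac1{\kappa_jH}.$$

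**Lemma 3.3.** *If $\zeta\le1/4$, then every $\mathcal X\in\mathbb S_R$ satisfies the following.*

**(I)** $B(\mathcal X)\ge\max_j|\Phi_j|/(9H)$.

**(II)** *$B(\mathcal X)\ge(2-o(1))|\Phi_0|/H$, where $o(1)$ depends only on $\zeta$ and $\delta$ and tends to zero when both do.*

The two lemmas are proved in Appendices B and C.

## 4 Theoretical Analysis

We first treat smooth losses, under a bound on the trace norm and then under a bound on each singular value. We then turn to the $\ell_1$ loss.

### 4.1 Suboptimality Analysis

**Theorem 4.1.** *Fix $N\ge3$ and $\lambda,L,\tau>0$.*

**(I)** *Suppose that $\ell$ is convex and $L$-smooth, and that $F$ has a minimizer with $\|\mathcal X^o\|_\Sigma\le\tau$. Then, as $R\to\infty$ and uniformly in $I$ and $\ell$,*
$$\inf_{\mathbb T_R}F-F^o\le(2\beta_N+o(1))\frac{\lambda\tau}{\ln^2R}.$$

**(II)** *For every large $I$ there is a denoising problem (3.2) of side $I$ with $\|\mathcal X^o\|_\Sigma=\tau$ such that, as $I\to\infty$ and $R/I\to0$,*
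$$\inf_{\mathbb S_R}F-F^o\ge(2\beta_N-o(1))\frac{\lambda\tau}{\ln^2I}.$$

Taking $I=\lceil R\ln R\rceil$ shows that the two bounds match. The smallest rank that guarantees accuracy $\varepsilon$ for all tensor sizes is therefore
$$R=\exp\Big((1+o(1))\sqrt{2\beta_N\lambda\tau/\varepsilon}\Big),\qquad\varepsilon\to0.\tag{4.1}$$

For comparison, let $N=2$ and let $a$ be the sum of the $R$ largest singular values of $\mathcal X^o$. The truncated SVD has $B=0$ and squared error at most $(a/R)(\tau/2-a)\le\tau^2/(16R)$. Equality holds for $2R$ equal singular values. The worst-case gap for matrices is thus exactly $L\tau^2/(32R)$.

### 4.2 Spectral Decay Analysis

The bound (2.4) is expressed through the singular values of the solution. The next theorem gives the best dimension-free bound of this kind for smooth losses and polynomial decay.

**Theorem 4.2.** *Fix $N\ge3$, $\lambda,L>0$ and $\alpha>1/2$. Let $\Gamma_\alpha(R)$ be the supremum of $\inf_{\mathbb T_R}F-F^o$ over all sides $I$ and all convex $L$-smooth losses for which $F$ has a minimizer with $\sigma^{(n)}_i(\mathcal X^o)\le i^{-\alpha}$ for all $n$ and $i$. For $R\ge2$,*
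$$\Gamma_\alpha(R)\asymp\begin{cases}R^{1-\alpha},&\alpha>1,\\ 1/\ln R,&\alpha=1,\\ 1,&1/2<\alpha<1.\end{cases}$$
*The lower bounds hold over $\mathbb S_R$, for denoising problems of side $O(R)$. When $\alpha<1$, these problems can be chosen so that $\|\mathcal X^o\|_F\asymp1$, $\|\mathcal X^o\|_F<1$, and*
$$F(\mathcal X)\ge F(0)+\frac L2\|\mathcal X\|_F^2\qquad\text{for all }\mathcal X\in\mathbb S_R.\tag{4.2}$$

For matrices, (3.1) and the Eckart–Young theorem give the order $R^{1-2\alpha}$ for every $\alpha>1/2$. In (4.2), the convex solution is within $O(R^{1/2-\alpha})$ of $\mathbb T_R$, by truncation of its higher-order SVD. Yet the unique solution under the rank cap is zero. Theorems 4.1 and 4.2 are proved in Appendix D.

### 4.3 Robust PCA Analysis

We now return to (2.3). Consider a sequence of random problems indexed by $R$, with deterministic parameters $I,\lambda,\tau$ that may depend on $R$. Call the sequence *admissible* if the entries of $\mathcal T$ are independent with densities at most $1/2$, and
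$$\lambda\ge\max\big\{\tau/3,\ I^{(N-1)/2}\ln^5R\big\}.$$
Our examples have the form
$$\mathcal T=\mathcal T_0+\mathcal N+\mathcal E.\tag{4.3}$$
The signal $\mathcal T_0$ is deterministic, and the noise $\mathcal N$ has entries uniform on $[-1,1]$. The outlier tensor $\mathcal E$ has entries in $\{0,\pm3\}$, each nonzero with probability $\rho$. All entries of $\mathcal N$ and $\mathcal E$ are independent. The signs of the outliers may be biased.

**Theorem 4.3.** *Fix $N\ge3$ and $\rho\in(0,1/2]$, and let $R\to\infty$.*

**(I)** *For every admissible sequence, the following holds with probability tending to one. If $f$ has a minimizer with $\|\mathcal X^o\|_\Sigma\le\tau$, then*
$$f^g-f^o\le(2\beta_N+o(1))\frac{\lambda\tau}{\ln^2R}.$$

**(II)** *There is an admissible sequence of the form (4.3) for which, with probability tending to one, every minimizer of $f$ has $\|\mathcal X^o\|_\Sigma\le\tau$ and*
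$$f^g-f^o\ge\inf_{\mathbb S_R}f-f^o\ge(2\beta_N-o(1))\frac{\lambda\tau}{\ln^2R}.$$

The rank cap can also destroy recovery. As in [1], we measure recovery by $\operatorname{RSE}(\mathcal X)=\|\mathcal X-\mathcal T_0\|_F/\|\mathcal T_0\|_F$.

**Theorem 4.4.** *Fix $N\ge3$ and $\alpha\in(1/2,1)$. There is a constant $C$ with the following property. For every $R\ge2$, $\rho\in(0,1/2]$ and $\varepsilon>0$, there are a model (4.3) and a weight $\lambda$ such that $\mathcal T_0\ne0$,*
$$\sigma_i^{(n)}(\mathcal T_0)\le C\,i^{-\alpha}\|\mathcal T_0\|_F\qquad\text{for all }n,i,$$
*and, with probability at least $1-\varepsilon$, both of the following hold.*

**(I)** *Every minimizer of the convex problem (2.3) has $\operatorname{RSE}\le\varepsilon$.*

**(II)** *Every $\mathcal X\in\mathbb S_R$ with $f(\mathcal X)\le f(0)$ has $\operatorname{RSE}\ge1-\varepsilon$. This includes every global minimizer of the PASD model.*

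In this example the truncated higher-order SVD of $\mathcal T_0$ lies in $\mathbb T_R$ and has RSE only $O(R^{1/2-\alpha})$. The proofs of both theorems are in Appendix E.

## 5 Discussions

### 5.1 Complexity

An iteration of PASD costs $O(NRI^N)$, against $O(NI^{N+1})$ for methods that use full SVDs [1]. The gain is unbounded only if $R=o(I)$. By Theorem 4.1(II), every such choice leaves a worst-case gap of order at least $1/\ln^2I$ in (2.5), however long the method runs.

The same theorem applies to greedy methods that start at zero and add, at each step, one term with a rank-one unfolding. After $R$ steps the iterate lies in $\mathbb S_R$, even if earlier terms are reweighted. So (4.1) is a worst-case lower bound on their number of steps.

### 5.2 Scope

Some smoothness or noise is necessary for a dimension-free bound. To see this, let $\lambda=1$ and let $\mathcal T$ consist of $R+1$ diagonal all-ones blocks of side $m$. For large $m$, the subgradient $Nm^{-N/2}\mathcal T$ has entries smaller than $1$. Hence $\mathcal T$ solves (2.3), with value $N(R+1)m^{N/2}$.

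Now pick one random row and one random column from each block of $\mathcal T_{(1)}$. The selected submatrix is the identity for $\mathcal T$ and is singular for any $\mathcal X\in\mathbb T_R$, so the two differ by at least $1$ in $\ell_1$. Averaging gives $\|\mathcal T-\mathcal X\|_1\ge m^N$. For fixed $R$ the gap thus has order $I^{N/2}\sigma^{(1)}_{R+1}$, as in (2.4), for every $N\ge2$.

Our lower bounds concern solutions whose Tucker rank exceeds the cap. If $\mathcal X^o\in\mathbb T_R$, the gap is zero. Our upper bounds show that a good tensor exists in $\mathbb T_R$, and do not show that the PASD iteration finds it. The examples of Section 4.3 have a signal that is entrywise smaller than the noise, and weights larger than the choice $I^{(N-1)/2}/N$ made in the experiments of [1]. They limit what can be proved in general and do not contradict those experiments.

## 6 Conclusions

For smooth convex losses and solutions of bounded trace norm, we have determined the worst-case cost of capping the Tucker rank, including its leading constant. The cost is $\Theta(1/\ln^2R)$ in every order $N\ge3$, against $\Theta(1/R)$ for matrices. The same constant governs TRPCA with independent noise and large weights. The difference arises because one entry of the core can join singular values of different sizes in different modes. A dimension-free guarantee that is polynomial in $1/R$ needs a stronger hypothesis, such as singular values bounded by $i^{-\alpha}$ with $\alpha>1$.

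## A Proof of Lemma 3.1

We first prove a scalar statement.

**Lemma A.1.** *There is a function $K$ as in Lemma 3.1 with the following property. For every $\Lambda\ge1$ there is $\psi:[0,\infty)\to[0,1]$, positive on $(0,\infty)$ and equal to $1$ on $[\Lambda,\infty)$, such that for all $t_1,\dots,t_N\ge0$ some $\phi\in[0,1]$ satisfies*
$$S:=\sum_{n:\,t_n>0}p_n\frac{(\phi^2-\psi(t_n)^2)^2}{2\psi(t_n)^2}\le\frac{K(\Lambda)}{\Lambda^2},\qquad p_n=\frac{e^{-t_n}}{\sum_me^{-t_m}}.$$
*Moreover, $\phi=0$ if $\min_nt_n=0$, and $\phi=1$ if $\min_nt_n\ge\Lambda$.*

**Proof.** Write $t_*=\min_nt_n$ and $y_n=t_n-t_*$. Since $p_n\le e^{-y_n}$, we have $p_ny_n\le1$ and $p_ny_n^2\le1$. If $\psi$ is nondecreasing and $\phi=\psi(t_*)$, then
$$S\le2\sum_np_n\big(\psi(t_n)-\psi(t_*)\big)^2.\tag{A.1}$$
The choice $\psi(t)=\min(1,t/\Lambda)$ gives $S\le2N/\Lambda^2$.

For $\Lambda\ge16$ we have a second choice. Put $k=\Lambda^{1/2}$, $\eta=\Lambda^{-1/4}$ and
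$$g(t)=\eta t+(1-\eta)(t-2k)_+,\qquad\psi(t)=\min\{1,g(t)/g(\Lambda)\}.$$
Then $g(\Lambda)\ge\Lambda-2k$, and $\psi$ is Lipschitz with constant $1/g(\Lambda)$.

If $t_*\le k$, take $\phi=\psi(t_*)$. We have $g(t_n)-g(t_*)\le\eta y_n+(y_n-k)_+$ and $p_n(y_n-k)_+^2\le e^{-k}$. So (A.1) gives
$$S\le\frac{4N(\eta^2+e^{-k})}{g(\Lambda)^2}=o(\Lambda^{-2}).$$

If $t_*>k$, take $\phi=\sum_np_n\psi(t_n)$. Then $\psi(t_*)\ge\eta k/g(\Lambda)$ and $0\le\phi-\psi(t_*)\le N/g(\Lambda)$. Therefore
$$S\le2\Big(\frac{\phi}{\psi(t_*)}\Big)^2\operatorname{Var}_p\psi(t_n)\le2\Big(1+\frac N{\eta k}\Big)^2\frac{\operatorname{Var}_pt_n}{g(\Lambda)^2}.$$
Since $t_n+\ln p_n$ does not depend on $n$, the last variance is the varentropy of $p$. Hence $S\le(2\beta_N+o(1))/\Lambda^2$.

These bounds are uniform in $t_1,\dots,t_N$. For each $\Lambda$, use whichever of the two functions $\psi$ gives the better bound. ∎

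**Proof of Lemma 3.1.** Let $(x_{\mathbf i})$ be the core of $\mathcal X^o$. For each $\mathbf i$, put $s_n=\sigma^{(n)}_{i_n}$ and $t_n=\ln(\max(s_n,u)/u)$. Let $\phi_{\mathbf i}$ be given by Lemma A.1. Define $\mathcal X$ to have the same factors as $\mathcal X^o$ and the core $(\phi_{\mathbf i}^2x_{\mathbf i})$.

Every slice of the new core with $\sigma^{(n)}_i\le u$ is zero, so $\mathcal X\in\mathbb T_R$. The core is changed only on the set $D=\{\mathbf i:\min_ns_n<v\}$. By (2.2),
$$\|\mathcal X-\mathcal X^o\|_F^2\le\sum_{\mathbf i\in D}x_{\mathbf i}^2\le\sum_{\sigma<v}\sigma^2.$$

Fix a mode $n$ and write $\sigma_i=\sigma_i^{(n)}$. Let $\nu_i\le\sigma_i$ be the Frobenius norm of the $i$th slice of the new core. The trace norm of a matrix is at most the sum of the norms of its rows, so $\|\mathcal X_{(n)}\|_*\le\sum_i\nu_i$. In particular, $\|\mathcal X\|_\Sigma\le\|\mathcal X^o\|_\Sigma$.

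For $\sigma_i>u$, let $a_i=\psi(\ln(\sigma_i/u))^2>0$. By the arithmetic–geometric mean inequality and (2.2),
$$\nu_i\le\frac{\nu_i^2}{2a_i\sigma_i}+\frac{a_i\sigma_i}2=\sum_{\mathbf i:\,i_n=i}\frac{x_{\mathbf i}^2}{\sigma_i}\cdot\frac{\phi_{\mathbf i}^4+a_i^2}{2a_i}.$$
The columns of $\mathcal X_{(n)}$ lie in the column space of $\mathcal X^o_{(n)}$. Thus the matrices $W$ in (F3) contribute nothing to $\langle\mathcal G,\mathcal X\rangle$, and
$$\langle\mathcal G,\mathcal X\rangle=\sum_{\mathbf i}\phi_{\mathbf i}^2x_{\mathbf i}^2\sum_n\frac1{s_n}.$$
Subtracting, and noting that the terms with $\mathbf i\notin D$ vanish, we obtain
$$B(\mathcal X)\le\sum_{\mathbf i}x_{\mathbf i}^2\sum_{n:\,t_n>0}\frac{(\phi_{\mathbf i}^2-\psi(t_n)^2)^2}{2\psi(t_n)^2s_n}\le\frac{K(\Lambda)}{\Lambda^2}\sum_{\mathbf i\in D}x_{\mathbf i}^2\sum_n\frac1{\max(s_n,u)}.$$
The last double sum is at most $\sum_{\mathbf i}x_{\mathbf i}^2\sum_n1/s_n=\|\mathcal X^o\|_\Sigma$. Its inner sum is also at most $N/\max(\min_ns_n,u)$. Charging each $\mathbf i\in D$ to a mode that attains the minimum, and using (2.2), gives the second bound. ∎

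## B Proof of Lemma 3.2

We first construct the links, using signed shifts as in [17]. Let $d=d_j$. Repeating the columns of a Hadamard matrix of order $h$ gives $h$ mutually orthogonal sign vectors $\chi\in\{\pm1\}^d$. For each such $\chi$ and each $t\in\mathbb Z_d$, form the tensor of order $N-1$
$$\sum_{x\in\mathbb Z_d}\chi(x)\,e_{x+t}\otimes e_x^{\otimes(N-2)}.$$
These $hd$ tensors are mutually orthogonal, and every unfolding of each has orthonormal rows. Stack $d_{j+1}\le hd$ of them along mode $n$ and divide by $\sqrt{d_jd_{j+1}}$. The result is flat.

The end block is flat as well, because in each unfolding its rows have disjoint supports and equal norms.

**Proof of Lemma 3.2.** Any two blocks lie at different levels in at least two modes. For $\mathcal Z_{j,n}$ and $\mathcal Z_{j,n'}$, these are the modes $n$ and $n'$. For $\mathcal Z_{j,n}$ and a later link or the end block, they include the $N-1$ modes other than $n$. In every unfolding, distinct blocks therefore occupy disjoint columns, and their Gram matrices add.

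Let $\mathcal Y=\sum_jy_j\mathcal W_j$ with arbitrary real coefficients, and put $y_{-1}=0$. In mode $n$, level $j$ meets $\mathcal Z_{j-1,n}$ if $j\ge1$. It also meets the $N-1$ links $\mathcal Z_{j,n'}$ with $n'\ne n$ if $j<J$, and the end block if $j=J$. Thus $\mathcal Y_{(n)}\mathcal Y_{(n)}^T$ is diagonal, and its entries at level $j$ equal
$$s_j^2=\frac{y_{j-1}^2+(N-1)y_j^2}{d_j}.$$
Taking $y_j=c_j$ proves the assertion about singular values. In general, $\|\mathcal Y\|_\Sigma=N\sum_jd_js_j$.

The polar factor of $\mathcal Y_{(n)}$ is obtained by multiplying the rows of level $j$ by $1/s_j$, read as $0$ if $s_j=0$. In the sum $\mathcal G_{\mathcal Y}$ of the $N$ folded polar factors, the coefficient of $\mathcal Z_{j,n}$ is
$$y_j\Big(\frac1{s_{j+1}}+\frac{N-1}{s_j}\Big),$$
which does not depend on $n$. Hence $\mathcal G_{\mathcal Y}$ lies in the span of the $\mathcal W_j$.

Now let $\mathcal Y$ be the orthogonal projection of $\mathcal X$ on this span, so that $y_j=c_j\Phi_j$. Then
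$$\|\mathcal X\|_\Sigma\ge\langle\mathcal G_{\mathcal Y},\mathcal X\rangle=\langle\mathcal G_{\mathcal Y},\mathcal Y\rangle=\|\mathcal Y\|_\Sigma,$$
which is (3.3). Since $\mathcal G$ also lies in the span,
$$\langle\mathcal G,\mathcal X\rangle=\langle\mathcal G,\mathcal Y\rangle=N\sum_j\frac{\sqrt{d_j}}{b_j}\big(c_{j-1}y_{j-1}+(N-1)c_jy_j\big),$$
which is (3.4). ∎

## C Proof of Lemma 3.3

We need a quantitative counterpart of the fact that matrix multiplication has full slice rank [19].

**Lemma C.1.** *Let $N\ge3$ and $R\le d=q^2$. Every $\mathcal X\in\mathbb S_R$ of side $d$ satisfies*
$$|\langle\mathcal C,\mathcal X\rangle|\le d^{-1/2}(R/d)^{1/12}\|\mathcal X\|_\Sigma.$$

**Proof.** First let $\mathcal X$ be any nonzero tensor of side $d$, with Tucker rank $(r_1,\dots,r_N)$. Put
$$P_n=(\mathcal X_{(n)}\mathcal X_{(n)}^T)^{1/2},\qquad Q_n=P_n^{1/N},\qquad Q=Q_1\otimes\cdots\otimes Q_N.$$
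The tensor $\mathcal X$ lies in the range of $Q$. With $Q^+$ the pseudoinverse, Cauchy–Schwarz gives
$$\langle\mathcal C,\mathcal X\rangle^2\le\langle\mathcal C,Q\mathcal C\rangle\,\langle\mathcal X,Q^+\mathcal X\rangle.$$
In terms of the core of $\mathcal X$, the arithmetic–geometric mean inequality and (2.2) give
$$\langle\mathcal X,Q^+\mathcal X\rangle=\sum_{\mathbf i}x_{\mathbf i}^2\prod_n(\sigma^{(n)}_{i_n})^{-1/N}\le\frac{\|\mathcal X\|_\Sigma}N.$$

Rearrange the entries of $Q_n$ by setting $\hat Q_n[(k,k'),(l,l')]=Q_n[(k,l),(k',l')]$. Expanding $\mathcal C$ shows that
$$d^{N/2}\langle\mathcal C,Q\mathcal C\rangle=\operatorname{tr}(\hat Q_1\cdots\hat Q_N)\le\prod_n\|\hat Q_n\|_F=\prod_n\|Q_n\|_F.$$
By Hölder's inequality, $\|Q_n\|_F^2\le r_n^{1-2/N}(\operatorname{tr}P_n)^{2/N}$. Also $\prod_n(\operatorname{tr}P_n)^{1/N}\le\|\mathcal X\|_\Sigma/N$. Together these estimates yield
$$|\langle\mathcal C,\mathcal X\rangle|\le\frac{\|\mathcal X\|_\Sigma}{N\sqrt d}\prod_n\Big(\frac{r_n}d\Big)^{(N-2)/(4N)}.\tag{C.1}$$

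Now let $\mathcal X=\sum_n\mathcal Z_n\in\mathbb S_R$. Let $\Pi_n$ act in mode $n$ as the orthogonal projection on the column space of $\mathcal Z_{n,(n)}$. These projections commute, and $\prod_n(1-\Pi_n)\mathcal X=0$. Hence
$$\mathcal X=\sum_{n=1}^N\Pi_n\prod_{m<n}(1-\Pi_m)\,\mathcal X.$$
The $n$th term has rank at most $R$ in mode $n$, and by (F1) its $\Sigma$-norm is at most $\|\mathcal X\|_\Sigma$. Apply (C.1) to each term and use $(N-2)/(4N)\ge1/12$. ∎

**Proof of Lemma 3.3.** Write $B=B(\mathcal X)$, $z_j=\sqrt{|\Phi_j|}$ and $M=\max_j|\Phi_j|$. For $a,b\ge0$, not both zero, and $\pi\in[0,1]$,
$$\sqrt{\pi a^2+(1-\pi)b^2}-\big(\pi a+(1-\pi)b\big)\ge\frac{\pi(1-\pi)(a-b)^2}{2\max(a,b)}.$$
Indeed, the squares of the two terms on the left differ by $\pi(1-\pi)(a-b)^2$, and their sum is at most $2\max(a,b)$.

Subtract (3.4) from (3.3). Replacing each $\Phi_j$ by $|\Phi_j|$ can only lower the result. We obtain
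$$B\ge\frac12\sum_{j=1}^J\kappa_j(z_j-z_{j-1})^2\Big(1+\frac{\min(z_{j-1},z_j)}{\max(z_{j-1},z_j)}\Big)^2,\tag{C.2}$$
where a term with $z_{j-1}=z_j=0$ is zero. By Cauchy–Schwarz,
$$(\sqrt M-z_J)^2\le2HB.\tag{C.3}$$

Next we bound $z_J$. Let $\mathcal X'$ be the restriction of $\mathcal X$ to levels below $J$ in every mode. Let $\mathcal X''$ be its restriction to level $J$ in every mode. The coefficients of $\mathcal X'$ are $(\Phi_0,\dots,\Phi_{J-2},0,0)$, so Lemma 3.2 gives
$$\|\mathcal X'\|_\Sigma\ge\sum_{j\le J-2}w_j\big(\pi_j\Phi_{j-1}+(1-\pi_j)\Phi_j\big)\ge\langle\mathcal G,\mathcal X\rangle-(w_{J-1}+w_J)M.$$
By (F2),
$$\|\mathcal X''\|_\Sigma\le\|\mathcal X\|_\Sigma-\|\mathcal X'\|_\Sigma\le B+(w_{J-1}+w_J)M.$$
On the other hand,
$$|\langle\mathcal C,\mathcal X''\rangle|=\sqrt{N-1}\,c_Jz_J^2=\frac{w_J\sqrt{1-\pi_J}}{N\sqrt{d_J}}\,z_J^2.$$
We have $\mathcal X''\in\mathbb S_R$, and $\zeta\le1/4$ implies $R\le d_J$. Lemma C.1 and the inequality $1/w_J\le H$ now give
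$$z_J^2\le\zeta(HB+M).\tag{C.4}$$

(I) By (C.3) and (C.4), $M\le2z_J^2+4HB\le\frac12M+\frac92HB$. Hence $M\le9HB$.

(II) If $B=0$, then $M=0$ by (I). Otherwise rescale $\mathcal X$ so that $HB=1$. Then $z_J^2\le10\zeta$ by (C.4) and (I), and $|z_j-z_{j-1}|\le\sqrt{2\delta}$ by (C.2).

Put $\eta=\max(\delta^{1/4},\sqrt{10\zeta})$ and $\tilde z_j=\max(z_j,\eta)$, so that $\tilde z_J=\eta$. If $\tilde z_j\ne\tilde z_{j-1}$, then $\max(z_{j-1},z_j)>\eta$. The last bracket in (C.2) is then at least $\omega=2-\sqrt2\,\delta^{1/4}$, which is positive because $\delta\le1$. Therefore
$$\frac1H=B\ge\frac{\omega^2}2\sum_j\kappa_j(\tilde z_j-\tilde z_{j-1})^2\ge\frac{\omega^2(\tilde z_0-\eta)^2}{2H}.$$
Thus $|\Phi_0|\le(\eta+\sqrt2/\omega)^2$, and this tends to $1/2$ as $\zeta,\delta\to0$. ∎

## D Proof of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** (I) Apply Lemma 3.1 with $u=\tau/R$ and $v=\tau/\ln^3R$. Then $\Lambda=\ln R-3\ln\ln R$ and $\sum_{\sigma<v}\sigma^2\le v\tau$. For large $R$, (3.1) gives a tensor $\mathcal X\in\mathbb T_R$ with $\|\mathcal X\|_\Sigma\le\tau$ and
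$$F(\mathcal X)-F^o\le\frac{K(\Lambda)\lambda\tau}{\Lambda^2}+\frac{L\tau^2}{2\ln^3R}.\tag{D.1}$$
This proves the claim.

(II) We spread the trace norm evenly over the scales, much as embezzling states [16] spread their squared Schmidt coefficients. Let $\theta$ attain the maximum in (2.1), and put $\pi=\theta/(\theta+N-1)$. Then $\beta_N=\pi(1-\pi)\ln^2\theta$.

Let $J$ be the largest integer with $d_0+\dots+d_J\le I$. Then $d_J\asymp I$ and $J\sim\ln I/\ln\theta$. Take the chain tensor with
$$c_0=\gamma\sqrt J,\qquad c_j=\gamma\,\theta^{-j/2}\quad(1\le j\le J),$$
where $\gamma$ is chosen so that $\|\mathcal X^o\|_\Sigma=\tau$. Use the loss (3.2).

Put $w=Nh\gamma\sqrt{\theta+N-1}$. For $j\ge2$ we have $\pi_j=\pi$ and $w_j=w(1+O(\theta^{-j/2}))$. At the start of the chain, $w_0\asymp w_1\asymp w\sqrt J$ and $\pi_1(1-\pi_1)\asymp1/J$, so $\kappa_1\asymp w/\sqrt J$. Consequently
$$\tau\sim wJ,\qquad H\sim\frac J{w\pi(1-\pi)}\sim\frac{\ln^2I}{\beta_N\tau},\qquad c_0^2\asymp\frac1J.$$
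Moreover, $\delta=O(J^{-1/2})$ and $\zeta=O((R/I)^{1/12})$ both tend to zero.

By Lemma 3.3(II), every $\mathcal X\in\mathbb S_R$ has $\lambda B(\mathcal X)\ge A|\Phi_0|$, where $A=(2-o(1))\lambda/H$. Since (3.1) holds with equality and $\|\mathcal W_0\|_F^2=N$,
$$F(\mathcal X)-F^o\ge A|\Phi_0|+\frac{LNc_0^2}2(1-\Phi_0)^2\ge A-\frac{A^2}{2LNc_0^2}.\tag{D.2}$$
The last term is $O(J^{-3})$, whereas $A\sim2\beta_N\lambda\tau/\ln^2I$. ∎

**Proof of Theorem 4.2.** We begin with the upper bounds. Taking $\mathcal X=0$ in (3.1) gives $\Gamma_\alpha(R)\le\frac L2\sum_ii^{-2\alpha}=O(1)$. This settles the case $\alpha<1$, and it allows us to assume that $R$ is large in the other cases.

For $\alpha>1$, use Lemma 3.1 with $u=R^{-\alpha}$ and $\Lambda=1$. Both terms of (3.1) are at most a constant times
$$\sum_{\sigma<v}\sigma\le N\sum_i\min(v,i^{-\alpha})=O(R^{1-\alpha}).$$
For $\alpha=1$, take $u=1/R$ and $v=R^{-1/2}$, so that $\Lambda=\frac12\ln R$. Then
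$$\sum_{\sigma<v}\frac{\sigma^2}{\max(\sigma,u)}\le N\sum_i\min\Big(\frac1i,\frac R{i^2}\Big)=O(\ln R),$$
and $\sum_{\sigma<v}\sigma^2\le N\sum_i\min(v^2,i^{-2})=O(R^{-1/2})$. The gap is therefore $O(1/\ln R)$.

For the lower bounds, take $\theta=4$ and $h=16$, so that $d_j=256\cdot4^j$. Let $c_j=\gamma\,4^{j(1/2-\alpha)}$ and use the loss (3.2). For $j\ge1$, $\pi_j$ is a constant in $(0,1)$, and $w_j\asymp\gamma\,4^{j(1-\alpha)}$. Choose the least $J\ge2$ with $\zeta\le1/4$, and put $I=d_0+\dots+d_J$. Then $4^J\asymp R$ and $I=O(R)$.

List the indices level by level. An index $i$ in level $j$ has $i\asymp4^j$, and its singular value is $b_j/\sqrt{d_j}\asymp\gamma\,4^{-\alpha j}$. Hence $\sigma_i^{(n)}(\mathcal X^o)\le i^{-\alpha}$ once $\gamma$ is a small enough constant. Also,
$$\|\mathcal X^o\|_F^2\asymp\gamma^2,\qquad H\asymp\frac1\gamma\sum_{j=1}^J4^{j(\alpha-1)},$$
with constants independent of $\gamma$ and $R$. The last sum has order $R^{\alpha-1}$, $\ln R$ or $1$ in the three cases.

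By Lemma 3.3(I), the first inequality of (D.2) holds with $A=\lambda/(9H)$. Either $|\Phi_0|\ge1/2$ or $|1-\Phi_0|\ge1/2$, so
$$\inf_{\mathbb S_R}F-F^o\ge\min\Big\{\frac\lambda{18H},\ \frac{LN\gamma^2}8\Big\}.$$
This gives the three lower bounds.

Finally, let $\alpha<1$. Then $H\|\mathcal X^o\|_F^2=O(\gamma)$. Fix $\gamma$, independently of $R$, so small that $9LH\|\mathcal X^o\|_F^2\le\lambda$ and $\|\mathcal X^o\|_F<1$. For $\mathcal X\in\mathbb S_R$, Lemma 3.3(I) gives
$$L\langle\mathcal X,\mathcal X^o\rangle\le L\max_j|\Phi_j|\,\|\mathcal X^o\|_F^2\le\lambda B(\mathcal X).$$
Inequality (4.2) now follows from the identity
$$F(\mathcal X)-F(0)=\lambda B(\mathcal X)-L\langle\mathcal X,\mathcal X^o\rangle+\frac L2\|\mathcal X\|_F^2.\qquad∎$$

## E Proof of Theorems 4.3 and 4.4

Suppose that $\mathcal T$ has independent entries. Put $\bar f(\mathcal X)=\mathbb E[f(\mathcal X)-f(0)]$ and
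$$\Delta(t)=\sup_{\|\mathcal X\|_\Sigma\le t}\big|f(\mathcal X)-f(0)-\bar f(\mathcal X)\big|.$$
Let $\mathcal S$ be a tensor of independent uniform signs. We use three standard results.

- Symmetrization bounds the expected supremum of a centered sum of independent terms by twice that of the randomly signed sum [20, Lemma 6.3].
- Applying $1$-Lipschitz functions that vanish at $0$ to the coordinates increases the expected supremum of the absolute signed sum by at most a factor $2$ [20, Theorem 4.12].
- An $a\times b$ matrix of independent uniform signs has expected spectral norm $O(\sqrt a+\sqrt b)$ [21, Theorem 4.4.5].

The functions $x\mapsto|\mathcal T_{\mathbf i}-x|-|\mathcal T_{\mathbf i}|$ are $1$-Lipschitz and vanish at $0$. Hence
$$\mathbb E\,\Delta(t)\le4\,\mathbb E\sup_{\|\mathcal X\|_\Sigma\le t}|\langle\mathcal S,\mathcal X\rangle|\le4t\,\mathbb E\|\mathcal S_{(1)}\|=O\big(t\,I^{(N-1)/2}\big).\tag{E.1}$$

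The next lemma realizes a denoising problem as a limit of problems of the form (4.3). Fix a tensor $\mathcal A$ of side $I_0$ with $0<\|\mathcal A\|_F<1$, and a subgradient $\mathcal G$ of $\|\cdot\|_\Sigma$ at $\mathcal A$. Put
$$Q(\mathcal Y)=B(\mathcal Y)+\tfrac12\|\mathcal Y-\mathcal A\|_F^2.$$
This is the gap $F(\mathcal Y)-F^o$ for the loss (3.2) with $\mathcal X^o=\mathcal A$ and $\lambda=L=1$.

For an integer $m$, let $\mathcal Y^\uparrow$ be the tensor of side $mI_0$ obtained by replacing each entry of $\mathcal Y$ by a constant block of side $m$. This multiplies all nonzero singular values by $m^{N/2}$. In (4.3), choose
$$a=\rho/N,\qquad\mathcal T_0=a\mathcal A^\uparrow,\qquad\mathbb E\operatorname{sgn}\mathcal E=(1-\rho)a\,\mathcal G^\uparrow,\qquad\mu=am^{N/2},\qquad\lambda=(1-\rho)\mu.$$
Such outliers exist because the entries of $\mathcal G$ are at most $N$ in absolute value.

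For $\mathcal X$ of side $mI_0$, let $a\mathcal X^\downarrow$ be the tensor of its block means. Averaging over blocks is a product of orthogonal projections, one in each mode. Thus $\mathcal X\in\mathbb S_R$ implies $\mathcal X^\downarrow\in\mathbb S_R$, and (F1) gives
$$e(\mathcal X):=\|\mathcal X\|_\Sigma/\mu-\|\mathcal X^\downarrow\|_\Sigma\ge0.$$

**Lemma E.1.** *As $m\to\infty$, the following hold with probability tending to one, with deterministic error terms that are uniform in $\mathcal X$.*

**(I)** *Every minimizer $\mathcal X$ of $f$ satisfies $\|\mathcal X\|_\Sigma=\mu(\|\mathcal A\|_\Sigma+o(1))$ and $\|\mathcal X-\mathcal T_0\|_F=o(\mu)$.*

**(II)** *Every $\mathcal X$ with $f(\mathcal X)\le f(0)$ satisfies*
$$Q(\mathcal X^\downarrow)\le\frac{f(\mathcal X)-f(\mathcal T_0)}{\lambda\mu}+o(1)\le Q(0)+o(1).$$

**Proof.** Consider one entry, with noise $\xi$, outlier $\omega$ and $g=\mathbb E\operatorname{sgn}\omega$. The function
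$$q(t)=\mathbb E|\xi+\omega-t|-\mathbb E|\xi+\omega|+gt$$
is convex and equals $(1-\rho)t^2/2$ on $[-1,1]$. So $q(t)\ge\frac{1-\rho}2\min(t^2,1)$ for all $t$. The function $q$ is the same throughout a block.

Apply Jensen's inequality in each block, and use $\lambda\mu=(1-\rho)a^2m^N$ and $\langle\mathcal G,\mathcal A\rangle=\|\mathcal A\|_\Sigma$. This gives
$$\frac{\bar f(\mathcal X)-\bar f(\mathcal T_0)}{\lambda\mu}\ge e(\mathcal X)+B(\mathcal X^\downarrow)+\frac12\min\big(\|\mathcal X^\downarrow-\mathcal A\|_F^2,1\big).\tag{E.2}$$
At $\mathcal X=0$ both sides equal $Q(0)<1/2$.

If $f(\mathcal X)\le f(0)$, then $\lambda\|\mathcal X\|_\Sigma\le\|\mathcal T\|_1\le5(mI_0)^N$. All such tensors, together with $\mathcal T_0$, lie in a ball $\|\mathcal X\|_\Sigma\le C_0\mu$ with $C_0$ independent of $m$. By (E.1), $\mathbb E\Delta(C_0\mu)=O(m^{-1/2})\lambda\mu$. So $\Delta(C_0\mu)\le m^{-1/4}\lambda\mu$ with probability tending to one. On this event we may replace $\bar f$ by $f$ in (E.2), throughout the ball, with an error $o(1)$.

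If $f(\mathcal X)\le f(0)$, the right side of (E.2) is at most $Q(0)+o(1)<1/2$. The minimum there is then attained by its first argument. This proves (II).

If $\mathcal X$ minimizes $f$, the three nonnegative terms on the right of (E.2) are all $o(1)$. Hence $\mathcal X^\downarrow\to\mathcal A$ and $\|\mathcal X\|_\Sigma/\mu\to\|\mathcal A\|_\Sigma$. Let $\bar{\mathcal X}=a(\mathcal X^\downarrow)^\uparrow$, which is the orthogonal projection of $\mathcal X$ on the block-constant tensors. By (F1), the mode-$1$ singular values of $\mathcal X$ and $\bar{\mathcal X}$ satisfy $\sigma_i\ge\bar\sigma_i$, and likewise in the other modes. Therefore
$$\|\mathcal X-\bar{\mathcal X}\|_F^2=\sum_i(\sigma_i^2-\bar\sigma_i^2)\le2\sigma_1\sum_i(\sigma_i-\bar\sigma_i)\le2\|\mathcal X\|_\Sigma\,\mu\,e(\mathcal X)=o(\mu^2).$$
Since $\|\bar{\mathcal X}-\mathcal T_0\|_F=\mu\|\mathcal X^\downarrow-\mathcal A\|_F=o(\mu)$, part (I) follows. ∎

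**Proof of Theorem 4.3.** (I) The function $x\mapsto\mathbb E(|\mathcal T_{\mathbf i}-x|-|\mathcal T_{\mathbf i}|)$ has derivative $2\Pr(\mathcal T_{\mathbf i}\le x)-1$, which is nondecreasing and $1$-Lipschitz. Thus $\bar f$ has the form (2.5) with $L=1$.

Put $\Delta_0=\lambda\tau/\ln^4R$ and $\eta=1/\ln^3R$. By (E.1) and Markov's inequality, $\Delta(2\tau)\le\Delta_0$ with probability $1-O(1/\ln R)$. Work on this event, and let $\mathcal X^o$ be a minimizer of $f$ with $\|\mathcal X^o\|_\Sigma\le\tau$.

Let $\mathcal X'$ minimize $\tilde F=\bar f+\eta\lambda\|\cdot\|_\Sigma$ over the ball $\|\mathcal X\|_\Sigma\le2\tau$. Then
$$\bar f(\mathcal X')+\eta\lambda\|\mathcal X'\|_\Sigma\le\bar f(\mathcal X^o)+\eta\lambda\tau\le\bar f(\mathcal X')+2\Delta_0+\eta\lambda\tau.$$
So $\|\mathcal X'\|_\Sigma\le\tau':=(1+2/\ln R)\tau$. For large $R$ the point $\mathcal X'$ is interior to the ball, and by convexity it minimizes $\tilde F$ globally.

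Apply (D.1) to $\tilde F$, with weight $(1+\eta)\lambda$ and norm bound $\tau'$. Since $\tau\le3\lambda$, we obtain $\mathcal X\in\mathbb T_R$ with $\|\mathcal X\|_\Sigma\le\tau'$ and
$$\tilde F(\mathcal X)-\tilde F(\mathcal X')\le(2\beta_N+o(1))\lambda\tau/\ln^2R.$$
We have $\bar f(\mathcal X)\le\tilde F(\mathcal X)$ and $\tilde F(\mathcal X')\le\bar f(\mathcal X^o)+\eta\lambda\tau$. So $f(\mathcal X)-f^o$ exceeds this bound by at most $\eta\lambda\tau+2\Delta_0=o(\lambda\tau/\ln^2R)$.

(II) Let $\mathcal A$ be the chain tensor of Theorem 4.1(II) for $\lambda=L=\tau=1$, with side $I_0=\lceil R\ln R\rceil$. Then $\|\mathcal A\|_\Sigma=1$, $\|\mathcal A\|_F\le1/N$ and
$$\inf_{\mathbb S_R}Q\ge(2\beta_N-o(1))/\ln^2R.$$
For each large $R$, choose $m$ so that the failure probability and the normalized errors in Lemma E.1 are at most $1/R$. Since $\lambda$ grows like $m^{N/2}$, we can also ensure $\lambda\ge(mI_0)^{(N-1)/2}\ln^5R$. Put $\tau=(1+1/R)\mu\le3\lambda$. The entries of $\mathcal T$ have densities at most $1/2$, so the sequence is admissible.

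By Lemma E.1(I), every minimizer of $f$ has $\Sigma$-norm at most $\tau$. By Lemma E.1(II), every $\mathcal X\in\mathbb S_R$ with $f(\mathcal X)\le f(0)$ satisfies
$$f(\mathcal X)-f^o\ge f(\mathcal X)-f(\mathcal T_0)\ge\lambda\mu\big(Q(\mathcal X^\downarrow)-1/R\big)\ge(2\beta_N-o(1))\frac{\lambda\tau}{\ln^2R}.$$
The case $\mathcal X=0$ extends the bound to the rest of $\mathbb S_R$. ∎

**Proof of Theorem 4.4.** Let $\mathcal A$ be the chain tensor of Theorem 4.2 for the given $\alpha$ and $R$, with $\lambda=L=1$. Its Frobenius norm is bounded below independently of $R$. Since $\|\mathcal T_0\|_F=\mu\|\mathcal A\|_F$ and $\sigma_i^{(n)}(\mathcal T_0)\le\mu\,i^{-\alpha}$, the signal has the stated decay.

Part (I) follows from Lemma E.1(I) for large $m$. For part (II), inequality (4.2) says that $Q(\mathcal Y)\ge Q(0)+\frac12\|\mathcal Y\|_F^2$ on $\mathbb S_R$. By Lemma E.1(II), every $\mathcal X\in\mathbb S_R$ with $f(\mathcal X)\le f(0)$ therefore has $\|\mathcal X^\downarrow\|_F=o(1)$. Hence
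$$\operatorname{RSE}(\mathcal X)\ge\frac{\|\mathcal X^\downarrow-\mathcal A\|_F}{\|\mathcal A\|_F}\ge1-o(1),$$
and it remains to take $m$ large enough. ∎
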